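\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\mca{\mathcal{A}}
\def\mcb{\mathcal{B}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\one{\mathbf{1}}

\title{When to reveal capabilities in General Lotto games:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does a competitor gain by letting its opponent learn something about its
budget? Paarporn and Brown answered this question for a General Lotto game in
which the budget takes one of two values, the high type always reports that it is
high, and the opponent buys resources after seeing the report. We give a short,
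self-contained proof of their theorem, for distinct positive budgets, a
nondegenerate prior, and an opponent who makes the smallest optimal purchase. The
original proof depends on a five-region classification of the equilibria of the
underlying Bayesian game. We replace it with uniform security strategies, which
show that the opponent only has to compare three numbers. The signaler's problem
then reduces to maximizing the slope of a chord. The proof also shows that one
boundary inequality in the original statement must be strict.
\end{abstract}

\section{Introduction}

Information about a competitor's strength affects how much its rivals spend
against it. A competitor that controls this information may be able to keep a
rival out of the contest, at the price of sometimes exposing its own weakness.
Paarporn and Brown \cite{PB} studied this trade-off in a General Lotto game. A
\emph{signaler} commits to a noisy report of its random budget. An
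\emph{adversary} sees the report and buys resources at a linear cost, and the two
then compete. Among policies under which the high type always reports high, their
main theorem determines when some policy beats silence, and which one is then
optimal.

The proof in \cite{PB} has two layers. It imports three lemmas on the adversary's
investment and the resulting payoffs from Paarporn, Chandan, Alizadeh and Marden
\cite{PCAM}. These rest on a solution of the Bayesian Lotto game in five parameter
regions, one of which requires solving a nonlinear system derived from all-pay
auctions. It then optimizes the policy in four cases and several residual regions,
partly by derivative estimates.

In this paper, we replace both layers by elementary arguments that rely on no
outside result. We work with distinct positive budgets and a nondegenerate prior,
and the adversary makes the smallest optimal investment. The steps are as follows.
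\begin{itemize}
\item We find the adversary's investment without solving the Lotto game at other
investment levels. It either stays out, fights the low type, or fights both types.
An explicit strategy of the signaler shows that it can do no better
(Lemma~\ref{lem:invest}).
\item We write the signaler's payoff as an increasing affine function of one chord
slope. This slope decreases in the belief except where the adversary drops out, so
at most two policies can be optimal (Lemma~\ref{lem:slope}). Comparing them gives
all three conditions of the theorem.
\end{itemize}

\noindent\textbf{Related works:} The model, the theorem, and the interpretation of
the optimal policy as maximal deterrence are due to \cite{PB}. We know of no other
proof of the theorem. The investment formulas in Lemma~\ref{lem:invest} are due to
\cite{PCAM}; our contribution there is the proof and the form of the statement.

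The tools are standard. Uniform distributions, possibly with an atom at zero, are
the classical strategies in Lotto games \cite{BC,Myerson,Hart,KR}. Bounding a
Lotto payoff from both sides by explicit strategies is also common; see, e.g.,
\cite{PAM}. Our parameter $\theta$ plays the role of the Lagrange multiplier that
links Lotto games to all-pay auctions \cite{KR}, and we perturb it as in the
envelope theorem. Our way of sharing one distribution between two types is an
elementary majorization argument. Evaluating a policy through the posteriors it
induces goes back to Aumann and Maschler \cite{AM} and to Kamenica and Gentzkow
\cite{KG}. For other models of committed disclosure in contests and in deterrence,
see \cite{ZZ,SBRS}.

\section{Preliminaries on General Lotto games}

\subsection{Complete information Lotto games}

Players $\mca$ and $\mcb$ contest $n$ battlefields with values $v_j>0$ and total
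value $\phi=\sum_j v_j$. A player with budget $A$ chooses from the set $\F(A)$ of
distributions of allocations $x\in\mathbb{R}^n_{\ge0}$ with $\E\sum_j x_j\le A$.
The players draw their allocations independently. Each battlefield goes to the
larger allocation, and ties go to $\mca$. We write $u_\mcb(F_\mca,F_\mcb)$ for the
expected value won by $\mcb$. Player $\mca$ receives $\phi-u_\mcb$.

\subsection{Lotto games with asymmetric budget uncertainty}

Now let $\mca$ have a private type $t\in\{h,\ell\}$ with budget $A_t$, where
$A_h>A_\ell>0$. Player $\mcb$ has a public budget $B\ge0$ and assigns probability
$\mu$ to type $h$. The mean budget of $\mca$ is
$\bar A(\mu)=\mu A_h+(1-\mu)A_\ell$. Averaged over types, the game is
constant-sum, so the payoff of $\mcb$ in any Bayes--Nash equilibrium is
\[
\pi_\mcb(\mu,B)=\sup_{F_\mcb\in\F(B)}\
\inf_{F^h\in\F(A_h),\,F^\ell\in\F(A_\ell)}
\bigl[\mu\,u_\mcb(F^h,F_\mcb)+(1-\mu)\,u_\mcb(F^\ell,F_\mcb)\bigr].
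\]
We take this formula as the definition of $\pi_\mcb$, so we need no existence
theorem. At the investment that $\mcb$ actually selects, our proof exhibits a
saddle point.

\section{The signaling General Lotto game}

Type $h$ has prior probability $p$. A \emph{signaling policy} $\sigma$ specifies
the probability $\sigma(s|t)$ that type $t$ sends the signal $s\in\{h,\ell\}$. The
following restriction is that of \cite{PB}.

\begin{assumption}\label{as:high}
Only policies with $\sigma(h|h)=1$ are admissible.
\end{assumption}

An admissible policy is thus a number $q=\sigma(h|\ell)\in[0,1]$. Play has three
stages.

\smallskip
\noindent\textbf{Stage 1:} Player $\mca$ publicly commits to $q$. The type and the
signal are drawn. After signal $h$ the belief of $\mcb$ is $\mu_h=p/(p+(1-p)q)$,
and after signal $\ell$ it is $\mu_\ell=0$.

\noindent\textbf{Stage 2:} Player $\mcb$ publicly buys a budget $B\ge0$ at cost
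$cB$, where $c>0$.

\noindent\textbf{Stage 3:} The Lotto game with belief $\mu_s$ and budget $B$ is
played.

\begin{assumption}\label{as:tie}
At belief $\mu$, player $\mcb$ buys the smallest maximizer $B^*(\mu)$ of
$\pi_\mcb(\mu,B)-cB$.
\end{assumption}

This convention is stated in \cite{PCAM} and is built into the investment formulas
used in \cite{PB}. Lemma~\ref{lem:invest} shows that $B^*(\mu)$ exists. The
resulting payoff of $\mca$, averaged over types under the belief $\mu$, is
$V(\mu)=\phi-\pi_\mcb(\mu,B^*(\mu))$.

\begin{definition}
A \emph{subgame perfect equilibrium (SPE) policy} is a maximizer over $q\in[0,1]$
of the ex ante payoff $\Pi_\mca(q)=\E_s[V(\mu_s)]$. The \emph{trivial policy}
$q=1$ reveals nothing and earns $\Pi_\mca^{\rm ns}=V(p)$.
\end{definition}

\section{Main results}

The statement uses the quantities
\begin{align*}
\lambda(p)&=\frac{\phi}{2A_h^2}\Bigl(\sqrt{(1-p)A_\ell}+\sqrt{\bar A(p)}\Bigr)^2,
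& p_0&=\frac{A_h-2A_\ell}{A_h-A_\ell},\\
c_0(p)&=\frac{\phi}{2A_\ell}
\Biggl(\frac{f_p-\sqrt{f_p^2-f_p+1}}{f_p-1}\Biggr)^2,
& f_p&=\frac{p}{\sqrt{1-p}-(1-p)}.
\end{align*}

\begin{theorem}[Paarporn and Brown {\cite[Theorem 4.1]{PB}}]\label{thm:main}
Let $A_h>A_\ell>0$, $0<p<1$ and $c>0$, and let Assumptions~\ref{as:high}
and~\ref{as:tie} hold. An SPE policy $q^*$ exists. It satisfies
$\Pi_\mca(q^*)>\Pi_\mca^{\rm ns}$ if and only if one of the following holds.
\begin{enumerate}
\item[(i)] $\frac{\phi}{2A_h}\le c<\min\bigl\{\frac{\phi}{2\bar A(p)},\lambda(p)\bigr\}$.
\item[(ii)] $\max\bigl\{\lambda(p),\frac{\phi}{2A_h}\bigr\}\le c<\frac{\phi}{2(A_h-A_\ell)}$,
\ $p<p_0$, and
\begin{equation}\label{eq:ii}
f_p>\frac{\phi-2cA_\ell}{2cA_h-\phi}\cdot
\frac{\sqrt{c\phi A_\ell/2}}{\phi-\sqrt{c\phi A_\ell/2}},
\end{equation}
where the right side is read as $+\infty$ if $2cA_h=\phi$.
\item[(iii)] $\frac{\phi}{2(A_h-A_\ell)}\le c<\frac{(1-p)\phi}{2A_\ell}$,
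\ $p<p_0$, and $c>c_0(p)$.
\end{enumerate}
In these cases the SPE policy is unique, and
\[
q^*=\frac{p}{1-p}\,\frac{2cA_h-\phi}{\phi-2cA_\ell}\ \text{ in (i) and (ii)},
\qquad
q^*=\frac{p}{1-p}\,\frac{2cA_\ell}{\phi-2cA_\ell}\ \text{ in (iii)}.
\]
If (iii) holds except that $c=c_0(p)$, then the policy given for (iii) is still an
SPE policy, but it ties with the trivial one.
\end{theorem}

\noindent\emph{Discussion of main results:} The statement departs from \cite{PB}
only in boundary cases. First, \cite{PB} allows $c=c_0(p)$ in (iii). There is no
strict gain there, and Remark~\ref{rem:tie} shows that this case occurs. Second,
\cite{PB} writes $p\in[0,1]$ in (i). If $p\in\{0,1\}$, no signal moves the belief,
so no gain is possible. Finally, the conditions in \cite{PB} divide by
$A_h-A_\ell$ and by $A_\ell$, so they presuppose $A_h>A_\ell>0$. If $A_h=A_\ell$,
there is nothing to reveal. If $A_\ell=0$, then $\mcb$ has no optimal investment
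at belief $0$, since every $B>0$ wins everything and $B=0$ wins nothing.

\section{Analysis}

We measure payoffs in units of $\phi$ and resources in units of $\phi/(2c)$. This
leaves the conditions and policies in Theorem~\ref{thm:main} unchanged. From now
on $\phi=1$, $c=1/2$, and the two budgets are $a$ and $b$, where in terms of the
original parameters
\[
a=\frac{2cA_h}{\phi},\qquad b=\frac{2cA_\ell}{\phi}.
\]
We also write $d=a-b>0$ and $\beta=\sqrt b>0$.

\subsection{SPE investment level}

Fix a belief $\mu\in[0,1]$. Consider three \emph{plans} for $\mcb$: fight no type,
fight the low type, or fight both types. For plan $i$, let $r_i$ be the total
probability of the types fought, and let $y_i^2$ be their probability-weighted
budget:
\[
(r_0,y_0)=(0,0),\qquad
(r_1,y_1)=\bigl(1-\mu,\sqrt{(1-\mu)b}\,\bigr),\qquad
(r_2,y_2)=\bigl(1,\sqrt{\mu a+(1-\mu)b}\,\bigr).
\]
Note that $y_0\le y_1\le y_2$ and $y_2^2-y_1^2=\mu a$.

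\begin{lemma}\label{lem:invest}
Let $k=k(\mu)$ be the smallest index that maximizes $r_i-y_i$. Then
\[
B^*(\mu)=y_k\qquad\text{and}\qquad V(\mu)=1-r_k+y_k/2 .
\]
\end{lemma}

\begin{proof}
\emph{A strategy for $\mcb$.} We claim that
\begin{equation}\label{eq:lower}
\pi_\mcb(\mu,y_k)\ge r_k-y_k/2 .
\end{equation}
This is trivial if $k=0$. Otherwise $r_k>0$, and hence $y_k>0$. Let $\mcb$
allocate $(v_jY)_j$ with $Y$ uniform on $[0,2y_k]$. An allocation $x$ of $\mca$
then wins battlefield $j$ with probability at most $x_j/(2v_jy_k)$, so a type with
budget $A$ wins expected value at most $A/(2y_k)$. Against the types it fights,
$\mcb$ therefore collects at least $r_k-y_k^2/(2y_k)$, as claimed.

\emph{A strategy for $\mca$.} Fix $\theta\ge1$ and put
$w=\max_i(r_i-\theta y_i)\in[0,1]$. Let $\mca$ allocate $(v_jX)_j$, where
\[
X=2(U-w)_+/\theta^2,\qquad U\text{ uniform on }[0,1].
\]
For $z\ge0$ we have $\Pr(X<z)\le w+\theta^2z/2$. An allocation $x$ of $\mcb$ thus
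wins expected value at most $w+\theta^2\sum_jx_j/2$. Provided that the two types
can afford this strategy, we obtain
\begin{equation}\label{eq:upper}
\pi_\mcb(\mu,B)\le w+\theta^2B/2\qquad\text{for all }B\ge0 .
\end{equation}

To see that they can, we choose a joint law of $(t,U)$ with the prescribed
marginals, and let each type draw $U$ from its conditional law. (A type of
probability zero may play anything.) By the choice of $w$,
\begin{equation}\label{eq:spend}
\E\bigl[X\one_{\{U\le r_i\}}\bigr]=(r_i-w)_+^2/\theta^2\le y_i^2
\qquad(i=1,2).
\end{equation}
If $\E X\le b$, take $t$ and $U$ independent. Otherwise, independence gives
$\E[X\one_{\{t=\ell\}}]\ge(1-\mu)b=y_1^2$, while setting $t=\ell$ exactly when
$U\le1-\mu$ gives $\E[X\one_{\{t=\ell\}}]\le y_1^2$ by \eqref{eq:spend}. Some
mixture of these two joint laws has $\E[X\one_{\{t=\ell\}}]=(1-\mu)b$. By
\eqref{eq:spend} with $i=2$, it also has
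$\E[X\one_{\{t=h\}}]\le y_2^2-y_1^2=\mu a$. These are the two budget constraints,
so \eqref{eq:upper} holds.

\emph{Comparison.} For all $\theta\ge1$ close enough to $1$, we have
$w=r_k-\theta y_k$. Indeed, an index that loses to $k$ at $\theta=1$ still loses
nearby, and an index $i$ that ties with $k$ has $y_i\ge y_k$. For these $\theta$,
\eqref{eq:upper} reads
\[
\pi_\mcb(\mu,B)-\frac B2\ \le\ r_k-y_k+(\theta-1)\Bigl(\frac{\theta+1}{2}B-y_k\Bigr).
\]
Taking $\theta=1$ shows that no investment nets more than $r_k-y_k$. By
\eqref{eq:lower}, $B=y_k$ nets this amount. If $B<y_k$, taking $\theta$ slightly
above $1$ shows that $B$ nets strictly less. Hence $B^*(\mu)=y_k$, and
\eqref{eq:lower} is an equality.
\end{proof}

We next record when each plan is chosen. Let $0<\mu\le1$ and $\rho=\sqrt{1-\mu}$,
so that $y_1=\beta\rho$. Plan 1 is profitable when $\rho>\beta$, that is, when
$\mu<1-b$. Plan 2 is profitable when $y_2<1$, that is, when $\mu<(1-b)/d$. Plan 2
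strictly beats plan 1 when $y_2<\mu+y_1$. Since $y_2^2-y_1^2=\mu a$, we have
\begin{equation}\label{eq:switch}
y_2<\mu+y_1\iff a<y_1+y_2\iff(\rho-\beta)^2<1-d .
\end{equation}
The second form comes from multiplying $y_2-y_1<\mu$ by $(y_1+y_2)/\mu$. The third
comes from squaring the first, which gives $a<\mu+2\beta\rho$. Therefore
\begin{equation}\label{eq:plans}
\begin{aligned}
k=1&\iff \rho>\beta\ \text{ and }\ (\rho-\beta)^2\ge1-d,\\
k=2&\iff y_2<1\ \text{ and }\ (\rho-\beta)^2<1-d,\\
k=0&\iff \mu\ge\mu^*:=(1-b)/\min\{d,1\}.
\end{aligned}
\end{equation}
The condition for $k=1$ is preserved when $\mu$ decreases. So as $\mu$ grows, the
plans occur in the order $1,2,0$, some of them possibly on empty intervals.

\subsection{SPE signaling policy}

The map $q\mapsto\mu_h$ is a bijection from $[0,1]$ to $[p,1]$, and signal $h$ has
probability $p/\mu_h$. Hence
\begin{equation}\label{eq:chord}
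\Pi_\mca(q)=V(0)+p\,S(\mu_h),\qquad\text{where}\quad
S(\mu)=\frac{V(\mu)-V(0)}{\mu}.
\end{equation}
The signaler thus maximizes the chord slope $S$ over $[p,1]$, and the trivial
policy corresponds to the endpoint $p$.

\begin{lemma}\label{lem:slope}
Let $b<1$. Then $S(\mu)<1/2$ if $k(\mu)=2$, and $S(\mu)>1/2$ otherwise. Moreover,
$S$ is strictly decreasing on $(0,\mu^*)\cap(0,1]$ and on $[\mu^*,1]$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:invest} gives $V(0)=\beta/2$. It also gives $V=\mu+\beta\rho/2$,
$V=y_2/2$ and $V=1$ for $k=1,2,0$, respectively. Using $\mu=1-\rho^2$ and
$y_2^2-\beta^2=\mu d$, we get
\begin{equation}\label{eq:S}
S(\mu)=
\begin{cases}
1-\dfrac{\beta}{2(1+\rho)}, & k=1,\\[2ex]
\dfrac{y_2-\beta}{2\mu}=\dfrac{d}{2(y_2+\beta)}, & k=2,\\[2ex]
\dfrac{1-\beta/2}{\mu}, & k=0.
\end{cases}
\end{equation}
Each entry is strictly decreasing in $\mu$. The first and third exceed $1/2$
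because $\beta<1$. The second is below $1/2$ because $y_2<\mu+y_1\le\mu+\beta$
when $k=2$. In particular, $S$ also falls when the plan changes from 1 to 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

If $k(p)=0$, the trivial policy wins the whole prize and cannot be beaten. Suppose
that $k(p)\ne0$. Then $p<\mu^*$, and so $b<1$. Observe that $\mu^*\le1$ if and
only if $a\ge1$. By Lemma~\ref{lem:slope}, $S$ attains its maximum on $[p,1]$, and
can do so only at $p$ or, when $a\ge1$, at $\mu^*$. Thus an SPE policy exists, and
\begin{equation}\label{eq:criterion}
\text{signaling strictly helps}\iff k(p)\ne0,\quad a\ge1,\quad S(\mu^*)>S(p).
\end{equation}
When it helps, the unique SPE policy is the one with $\mu_h=\mu^*$, namely
\[
q^*=\frac{p}{1-p}\,\kappa,\qquad
\kappa=\frac1{\mu^*}-1=
\begin{cases}(a-1)/(1-b), & d<1,\\ b/(1-b), & d\ge1.\end{cases}
\]
These are the two policies in the theorem. It remains to translate
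\eqref{eq:criterion} into (i)--(iii). Below, $\rho$, $y_1$ and $y_2$ are evaluated
at $\mu=p$. The conditions of the theorem then read as follows:
\begin{gather*}
c\ge\tfrac{\phi}{2A_h}\iff a\ge1,\qquad
c<\tfrac{\phi}{2\bar A(p)}\iff y_2<1,\qquad
c<\lambda(p)\iff a<y_1+y_2,\\
c<\tfrac{\phi}{2(A_h-A_\ell)}\iff d<1,\qquad
c<\tfrac{(1-p)\phi}{2A_\ell}\iff\rho>\beta,\qquad
p<p_0\iff\rho^2d>\beta^2 .
\end{gather*}

\medskip
\noindent\underline{\textbf{Case 1:} $k(p)=2$.}
If $a\ge1$, then $S(\mu^*)>1/2>S(p)$ by Lemma~\ref{lem:slope}. So signaling helps
exactly when $a\ge1$. By \eqref{eq:switch} and \eqref{eq:plans}, the pair of
conditions $k(p)=2$ and $a\ge1$ is precisely (i). Here $d<1$ by \eqref{eq:plans}.

\medskip
\noindent\underline{\textbf{Case 2:} $k(p)=1$.}
By \eqref{eq:switch} and \eqref{eq:plans}, this case is defined by $\rho>\beta$
and $c\ge\lambda(p)$. It forces $p<p_0$: since $\rho\le1$ and
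$1-d\le(\rho-\beta)^2$, we have $\rho^2(1-d)\le(\rho-\beta)^2$, and hence
$\rho^2d\ge\beta(2\rho-\beta)>\beta^2$.

For $a\ge1$, \eqref{eq:S} gives $S(\mu^*)=(1-\beta/2)(1+\kappa)$. Since
$f_p=(1+\rho)/\rho$, it follows that
\begin{equation}\label{eq:compare}
2\bigl(S(\mu^*)-S(p)\bigr)=\kappa(2-\beta)-\beta/f_p .
\end{equation}

If $d<1$, then $p<p_0$ implies $\rho>\beta$. So $k(p)=1$ is equivalent to the two
conditions $c\ge\lambda(p)$ and $p<p_0$. With $\kappa=(a-1)/(1-b)$, positivity of
\eqref{eq:compare} is \eqref{eq:ii}. Thus \eqref{eq:criterion} becomes (ii).

If $d\ge1$, then $a\ge1$ and $(\rho-\beta)^2\ge1-d$ hold automatically. So
$k(p)=1$ is equivalent to $\rho>\beta$, and $p<p_0$ then follows. With
$\kappa=\beta^2/(1-\beta^2)$, the quantity \eqref{eq:compare} has the sign of
\[
(1-f_p)\beta^2+2f_p\beta-1 .
\]
This concave quadratic equals $-1$ at $\beta=0$ and $f_p>0$ at $\beta=1$. On
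$(0,1)$ it therefore changes sign only at its smaller root
$\bigl(f_p-\sqrt{f_p^2-f_p+1}\bigr)/(f_p-1)$. So \eqref{eq:compare} has the sign
of $c-c_0(p)$. This gives (iii), as well as the tie at $c=c_0(p)$. \qed

\begin{remark}\label{rem:tie}
Take $\phi=1$, $c=1/2$, $A_h=2$, $A_\ell=1/25$ and $p=16/25$. Then $f_p=8/3$ and
$c_0(p)=c$, and the other conditions in (iii) hold. Here $\mu^*=24/25$, and
$V(\mu)=\mu+\sqrt{1-\mu}/10$ for $\mu<\mu^*$. The trivial policy earns
$V(p)=7/10$. The policy with $\mu_h=\mu^*$ earns
$\frac23+\frac13\cdot\frac1{10}=7/10$ as well. Hence the inequality $c>c_0(p)$
cannot be weakened.
\end{remark}

\begin{remark}\label{rem:assumption}
A footnote in \cite{PB} suggests, on numerical evidence, that the optimal policy
is unchanged without Assumption~\ref{as:high}. This fails in the same example. The
policy $\sigma(h|h)=7/10$, $\sigma(h|\ell)=7/135$ induces the beliefs $24/25$ and
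$9/25$ with probabilities $7/15$ and $8/15$. It earns
$\frac7{15}+\frac8{15}\cdot\frac{11}{25}=\frac{263}{375}>\frac7{10}$.
\end{remark}

\section{Conclusion}

We reproved the Paarporn--Brown characterization of beneficial signaling, with its
boundary cases corrected, from uniform security strategies and the monotonicity of
one chord slope. The equilibria of the Bayesian Lotto game away from the
adversary's chosen investment are never needed. Like the original, the theorem
concerns policies under which the high type always reports high, and
Remark~\ref{rem:assumption} shows that this restriction can lower the signaler's
payoff.

\end{document}
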